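# A Short Proof That Finite-Domain Odd Cycle Cuts Define Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergman and Hooker associated a cut with each odd cycle of overlapping cliques in a graph, and showed that it defines a facet of the finite-domain coloring polytope when there are as many colors as vertices. We give a short, self-contained proof. It colors the cycle by walking around it in steps of two, and then exchanges the two smallest colors. The proof covers all odd lengths, overlap sizes and color values. The only exception is a 3-cycle whose cut involves every vertex of the graph, in which case the cut is an equation. For graphs that are not complete and colors $0,\delta,2\delta,\dots$, we also derive the companion facet that bounds the largest color. The argument extends to webs of equal-sized cliques with coprime parameters.

## 1 Introduction

A graph coloring can be recorded as a vector whose $i$th entry is the number of the color at vertex $i$. Inequalities that hold for all such vectors are called *finite-domain cuts*. Bergman and Hooker [1] showed that these cuts can give better bounds on the chromatic number than classical 0-1 cuts. Their central polyhedral result, Theorem 4 of [1], states that the cuts obtained from odd cycles of cliques are facet defining.

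This paper gives a simpler proof of that theorem, based on two observations.

- A walk around the cycle in *steps of two* lists the relevant vertices in an order that can be cut directly into color classes. The resulting coloring satisfies the cut at equality, wherever the walk begins.
- *Exchanging two entire color classes* always yields a coloring. Doing this for two walks with neighboring starting points gives two equations, whose difference says that neighboring vertices have equal coefficients.

The argument needs no computation with remainders and no case distinction on the overlap size. It relies only on the definition of a facet and elementary linear algebra.

After stating the problem and reviewing earlier work, we prove the cycle theorem and deduce the bound on the largest color (Corollary 6 of [1]). We then adapt the proof to webs (Theorem 9 and Corollary 10 of [1]). The cuts for paths and intersecting systems in [1] are separate results and are not treated here.

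## 2 The Problem

Let $G=(V,E)$ be a graph on $n$ vertices, and let the colors be real numbers $v_0<\dots<v_{n-1}$. A *coloring* is a vector $x\in\{v_0,\dots,v_{n-1}\}^V$ with $x_i\ne x_j$ for every edge $ij$. The finite-domain model minimizes $z$ over colorings $x$, subject to $z\ge x_i$ for all $i$. Its polyhedra, without and with the objective variable, are

$$
P=\operatorname{conv}\{x \mid x \text{ is a coloring}\},\qquad
Q=\operatorname{conv}\{(x,z)\mid x \text{ is a coloring},\ z\ge \max_i x_i\}.
$$

A valid inequality is *facet defining* for a polyhedron if the face on which it holds at equality has dimension one less than the polyhedron. For an inequality in $x$ alone, it does not matter whether we use $P$ or $Q$, because adding $z$ raises the dimensions of the polyhedron and of a nonempty face by one.

For a vector $x$ and a set $A\subseteq V$, we write $x(A)=\sum_{i\in A}x_i$.

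## 3 Previous Work

The polytope of one all-different constraint, which corresponds to a complete graph, is described in [7, 14]. Systems with the inclusion property are treated in [10], and Di Summa [6] gives a short proof for them. The cycle cuts appear in [1, 2], and [3] is the later journal article. As reported in [1], facets for odd holes and webs were obtained earlier by Magos and Mourtos [9]. Our comparison is with the proof in [1]; we have not examined the proofs in [2, 3, 9].

The proof in [1] assigns colors periodically around the cycle, shortening the period partway through. It uses a bound on the period and a divisibility calculation to show that the pattern closes up properly. It then swaps the colors of two individual vertices in neighboring overlaps. This last step needs a further argument, because some of the swaps are infeasible. For five overlaps of size two, the pattern is

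$$\{0,1\},\ \{2,3\},\ \{4,0\},\ \{1,2\},\ \{3,4\},$$

and swapping the first 0 with the first 2 puts color 0 in both the second and third overlaps. The proof below dispenses with the two periods, the closing calculation, and the need to select feasible swaps.

The ingredients have precedents. Coloring by consecutive blocks and comparing sums of coefficients are used for webs in Section 6 of [1]. They are also close in spirit to the stable set arguments of Padberg [11] and Trotter [13], and it is standard that an odd hole read in steps of two is a web. Optimal colorings of cycles and webs of equal-sized cliques are known from work on multicoloring [4, 12], and minimum color sums for cycles of cliques are studied, as edge colorings, in [5]. We therefore claim no novelty for the coloring itself. The contribution is the short facet proof obtained by combining it with an exchange of whole colors.

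## 4 Cycles

Let $q=2t+1\ge3$, and read indices modulo $q$. Cliques $V_1,\dots,V_q$ *induce a cycle* if two of them intersect exactly when they are consecutive, and every edge of $G$ within their union lies in one of them.

Choose disjoint sets $S_k\subseteq V_k\cap V_{k+1}$ of a common size $s\ge1$, which we call *groups*. (Disjointness is automatic for $q\ge5$, and is implicit in [1] for $q=3$.) Put $S=S_1\cup\dots\cup S_q$ and $N=|S|=qs$. We use only the following property:

$$
\text{distinct } i\in S_k,\ j\in S_\ell \text{ are adjacent if and only if } \ell-k\equiv 0,\pm1 \pmod q. \tag{1}
$$

The rest of $G$ is arbitrary.

### 4.1 Valid Inequalities

**Lemma 1** *Every coloring satisfies*

$$
x(S)\ge\beta,\qquad\text{where}\quad \beta=\sum_{j=0}^{N-1}v_{\lfloor j/t\rfloor}. \tag{2}
$$

*Proof.* By (1), a color occurs at most once in a group and never in two consecutive groups. It therefore occurs at most $t$ times in $S$. If the values $x_i$ for $i\in S$ are sorted into nondecreasing order in positions $0,\dots,N-1$, the value in position $j$ is thus at least $v_{\lfloor j/t\rfloor}$. $\square$

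With $L=\lceil N/t\rceil$, we have

$$\beta=t(v_0+\dots+v_{L-2})+\bigl(N-t(L-1)\bigr)v_{L-1},$$

so (2) is the cycle cut (14) of [1]. The last coefficient is misprinted there with $L-2$ in place of $L-1$. The examples and the facet proof in [1] use the value given here.

### 4.2 Facet-Defining Inequalities

If $q=3$ and $S=V$, then $G$ is complete and every coloring satisfies (2) at equality. This degenerate case must be excluded, although [1] does not mention it.

**Theorem 2** *If $V_1,\dots,V_q$ induce a cycle and $q$ is odd, then (2) is facet defining for $P$, unless $q=3$ and $S=V$.*

*Proof.* Call a coloring *tight* if $x(S)=\beta$, and let $F$ be the face of $P$ spanned by the tight colorings.

*Tight colorings.* Starting at any group, visit $S_k,S_{k+2},S_{k+4},\dots$, and at each visit pick any vertex of the group not picked before. Since $q$ is odd, each round of $q$ visits reaches every group once. So $s$ rounds list all of $S$, say as $u_0,\dots,u_{N-1}$. Give $u_j$ the color $v_{\lfloor j/t\rfloor}$. Then give each vertex outside $S$, in turn, the smallest unused color.

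Two vertices of the same color lie in groups whose indices differ by one of $2,4,\dots,q-3$ modulo $q$, so they are nonadjacent by (1). We thus have a tight coloring, which we call a *walk coloring*. It does not use $v_{n-1}$ on $S$, because $t\ge2$ or $N<n$. Exchanging the colors $v_0$ and $v_{n-1}$ therefore increases $x(S)$. Hence $\emptyset\ne F\ne P$.

Now let $\mu x=c$ be any equation that holds on $F$.

*Coefficients in $S$.* In a walk coloring, the class $A$ of $v_0$ consists of the first $t$ vertices of the walk, and the class $B$ of $v_1$ consists of the next $t$. Exchanging these two colors gives another tight coloring, and changes $\mu x$ by $(v_1-v_0)(\mu(A)-\mu(B))$. Hence $\mu(A)=\mu(B)$.

Choose any vertices $w_1\in S_1,\dots,w_q\in S_q$. Walks starting at $S_2$ and at $S_3$ can begin, respectively, with

$$
\underbrace{w_2,w_4,\dots,w_{q-1}}_{A},\ \underbrace{w_1,w_3,\dots,w_{q-2}}_{B}
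\qquad\text{and}\qquad
\underbrace{w_3,w_5,\dots,w_q}_{A},\ \underbrace{w_2,w_4,\dots,w_{q-1}}_{B}.
$$

Therefore

$$
\mu_{w_1}+\mu_{w_3}+\dots+\mu_{w_{q-2}}
=\mu_{w_2}+\mu_{w_4}+\dots+\mu_{w_{q-1}}
=\mu_{w_3}+\mu_{w_5}+\dots+\mu_{w_q},
$$

and cancellation gives $\mu_{w_1}=\mu_{w_q}$. The numbering of the groups can be rotated, so any two vertices in consecutive groups have equal coefficients. Thus $\mu$ is constant on $S$.

*Coefficients outside $S$.* Suppose first that $G$ is not complete. Then some tight coloring omits $v_{n-1}$. For $q\ge5$, any walk coloring does so, since it repeats a color. For $q=3$, color $G$ with $n-1$ colors, and rename them so that the clique $S$ receives $v_0,\dots,v_{N-1}$ and $v_{n-1}$ is unused. Recoloring any one vertex $i\notin S$ with $v_{n-1}$ gives another tight coloring, so $\mu_i=0$. Every equation on $F$ is therefore a multiple of $x(S)=\beta$, and $\dim F=n-1$.

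If $G$ is complete, then $x(V)$ is constant on $P$, so $\dim P\le n-1$. Exchanging the colors of two vertices outside $S$ preserves tightness, so $\mu$ is constant on $V\setminus S$ as well as on $S$. The possible $\mu$ thus lie in a two-dimensional space, and $\dim F\ge n-2$.

In both cases $F$ is a proper face with $\dim F\ge\dim P-1$, so it is a facet. $\square$

For example, take $q=5$, colors $v_j=j$, and groups $\{0,1\},\{2,3\},\dots,\{8,9\}$. The cut is $x_0+\dots+x_9\ge20$. Two walks, divided into color classes, are

$$
2,6\mid 0,4\mid 8,3\mid 7,1\mid 5,9
\qquad\text{and}\qquad
4,8\mid 2,6\mid 0,5\mid 9,3\mid 7,1.
$$

They give $\mu_0+\mu_4=\mu_2+\mu_6=\mu_4+\mu_8$, so that $\mu_0=\mu_8$.

### 4.3 Bounds on the Chromatic Number

Reversing the order of the colors turns (2) into a bound on $z$. This idea comes from Theorem 5 of [1]. We verify the facet property directly by counting points.

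**Corollary 3** *Suppose $V_1,\dots,V_q$ induce an odd cycle, $G$ is not complete, and $v_j=j\delta$ with $\delta>0$. Then*

$$
Nz\ge x(S)+\beta \tag{3}
$$

*is facet defining for $Q$.*

*Proof.* Let $e=(1,\dots,1)$. If $x$ is a coloring with largest color $m$, then $me-x$ is also a coloring. Lemma 1 gives $Nm-x(S)\ge\beta$. So (3) holds for $z\ge m$, and it is strict for $z>m$.

If $y$ is a tight coloring and $m$ is a color with $m\ge\max_i y_i$, then $(me-y,m)$ lies in $Q$ and satisfies (3) at equality. The proof of Theorem 2 shows that there are $n$ affinely independent tight colorings. With $m=v_{n-1}$, they give $n$ affinely independent points in the hyperplane $z=v_{n-1}$. That proof also supplies a tight coloring that omits $v_{n-1}$. With $m=v_{n-2}$, it gives a point outside this hyperplane. The face defined by (3) therefore has dimension $n$ and is a facet. $\square$

The graph can be complete only when $q=3$. In that case $Q=P\times[v_{n-1},\infty)$, and (3) is the sum of the valid inequalities $Nz\ge Nv_{n-1}$ and $Nv_{n-1}\ge x(S)+\beta$. If $S=V$, the second is an equation, so (3) defines the facet $z=v_{n-1}$. If $S\ne V$, then (3) defines a proper face of that facet. Corollary 6 of [1] therefore fails exactly when $G$ is complete and $S\neq V$.

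In the example above, (3) reads $10z\ge x_0+\dots+x_9+20$. Together with (2), it gives $z\ge4$, so five colors are needed.

## 5 Webs

The same method applies to webs, with a walk in steps of one. Now let $t\ge1$ and $q\ge2t+1$. Disjoint groups $S_1,\dots,S_q$ of size $s\ge 1$ *induce a web of cliques* if distinct vertices $i\in S_k$ and $j\in S_\ell$ are adjacent exactly when $k=\ell$ or the cyclic distance between $k$ and $\ell$ is at least $t$. Define $S$, $N$ and $\beta$ as before. For $s=1$ this is the web $W(q,t)$ of [1].

**Theorem 4** *Suppose $S_1,\dots,S_q$ induce a web of cliques and $\gcd(q,t)=1$. Then (2) is facet defining for $P$, unless $t=1$ and $S=V$. If $G$ is not complete and $v_j=j\delta$ with $\delta>0$, then (3) is facet defining for $Q$.*

*Proof.* For validity we use Katona's pairing argument [8]. A color occurs at most once in each group. If it occurs in $S_k$, its other occurrences in $S$ lie in the pairs of groups $S_{k+j-t},S_{k+j}$ for $0<j<t$, and it occurs at most once in each pair. So it occurs at most $t$ times in $S$, and (2) follows as in Lemma 1.

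Define walk colorings by visiting $S_k,S_{k+1},S_{k+2},\dots$. Any $t$ consecutive vertices of the walk are pairwise nonadjacent, so these are tight colorings. Let $\mu x=c$ hold for all tight colorings. Choose any $w_k\in S_k$ for each $k$, and put $\sigma_k=\mu_{w_k}+\dots+\mu_{w_{k+t-1}}$.

Exchanging $v_0$ and $v_1$ in a walk that begins $w_k,\dots,w_{k+2t-1}$ gives $\sigma_k=\sigma_{k+t}$. Since $\gcd(q,t)=1$, all the $\sigma_k$ are equal. Then $\mu_{w_{k+t}}-\mu_{w_k}=\sigma_{k+1}-\sigma_k=0$, so all the $\mu_{w_k}$ are equal. As the $w_k$ were arbitrary, $\mu$ is constant on $S$.

The remaining steps of Theorem 2 and Corollary 3 apply unchanged, reading $t\ge2$ for $q\ge5$ and $t=1$ for $q=3$. They require only that a walk coloring repeats a color when $t\ge2$, and that $S$ is a clique when $t=1$. $\square$

## 6 Conclusion

The coefficients of an odd cycle cut on the cycle are already forced by the first two color classes of suitably chosen tight colorings. These classes lie on a single cycle with one vertex from each overlap, which is why large overlaps cause no added difficulty. The same observation handles webs of equal-sized cliques with coprime parameters. A natural next question is which facets can be obtained by exchanging colors when the groups have unequal sizes.
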